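\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\ud}{\,\mathrm{d}}

\title{Local minimizers of the cross-entropy loss with many classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Global minimizers of the cross-entropy loss of $n$ unit vectors in $\RR^d$ at inverse temperature $\alpha$ equidistribute as $n\to\infty$. We ask whether local minimizers do. We prove that they do for $\alpha\le C\sqrt d$, where $C$ is arbitrarily large and $d\ge d_0(C)$. The proof rests on a positivity property of the cumulants of high-dimensional inner products. The range is optimal up to a factor $\sqrt{\log d}$: at $\alpha=(1+\varepsilon)\sqrt{d\log d}$ there are local minimizers in which arbitrarily many classes share a bounded number of points. If the loss has a bias term, local minimizers equidistribute for all $d\ge2$ and all $\alpha$.
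\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Introduction}
For $\alpha>0$, $d\ge2$ and $u_1,\dots,u_n\in\SS^{d-1}$, let
\[
\mc L_\alpha(u)=\sum_{i=1}^n\log\Bigl(\sum_{j=1}^n e^{\alpha(\ip{u_i,u_j}-1)}\Bigr).
\]
Lu \& Steinerberger \cite{lu} studied this loss as a model of neural collapse \cite{papyan}. Its global minimizers are regular simplices when $n\le d+1$. When $n\to\infty$, their empirical measures $\mu_n=\frac1n\sum_i\delta_{u_i}$ converge weakly to the uniform probability measure $\sigma$ (see also Wang \& Isola \cite{wang}).

Lu \& Steinerberger also connect $\mc L_\alpha$ with the frame potential, whose local minimizers are all global \cite{benedetto}, and they expect the landscape of $\mc L_\alpha$ to be flat. This suggests asking whether equidistribution needs global minimality at all. We call $(d,\alpha)$ \emph{benign} if $\mu_n\rightharpoonup\sigma$ along every sequence of \emph{local} minimizers with $n\to\infty$.

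\subsection{Local minimizers equidistribute.} Our main result is the following.

\begin{theorem}\label{thm:benign}
For every $C>0$ there is a $d_0$ such that $(d,\alpha)$ is benign whenever $d\ge d_0$ and $0<\alpha\le C\sqrt d$.
\end{theorem}

The landscape theorem of \cite{yaras} for normalized features requires $d>n$, and the results of \cite{jiang,alcala} for many classes concern global minimizers. For positive definite pair energies on the space of measures, local minimizers are global \cite{bilyk,kachaiev}. The convexity argument behind this is unavailable here: $\mc L_\alpha$ is not a pair energy, and points can only be moved a short distance.

To prove Theorem~\ref{thm:benign} we let $d\to\infty$ and treat the numbers $\alpha\ip{x,y}$ as edge weights of a graph. The cut norm of a kernel $W$ on $[0,1]^2$ is the supremum of $\iint W(a,b)f(a)h(b)$ over $|f|,|h|\le1$. Symmetric kernels $z_d$ are said to \emph{converge} to a measurable family $(\nu_{ab})$ of probability measures on $\RR$ if
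\[
\phi(z_d(a,b))\longrightarrow\int\phi\ud\nu_{ab}\quad\text{in cut norm, for all bounded continuous }\phi.
\]
We use the following compactness theorem \cite{lovasz,abraham}. Every sequence that is bounded in $L^1$ has a subsequence which converges once each kernel is composed, in both variables, with a suitable measure preserving map of $[0,1]$. We write $W\succeq0$ if $W$ is positive semidefinite.

\begin{prop}\label{prop:cum}
Let $x_d:[0,1]\to\SS^{d-1}$ be measurable and let $\alpha_d^2/d\to\lambda<\infty$. Suppose that $z_d(a,b)=\alpha_d\ip{x_d(a),x_d(b)}$ is bounded in $L^r$ for every $r<\infty$ and converges to $(\nu_{ab})$. Then the cumulants $\kappa_j(a,b)$ of $\nu_{ab}$ satisfy
\[
\kappa_j\succeq0\quad\text{for all }j\ge1,\qquad\text{and}\qquad\kappa_2-\lambda\succeq0 .
\]
\end{prop}

The corresponding statement for moments is just the Schur product theorem. Proposition~\ref{prop:cum} is a relative of the Dovbysh--Sudakov theorem \cite{dovbysh}, for Gram matrices whose diagonal tends to infinity.

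\subsection{Collapse onto finitely many points.} Some restriction on $\alpha$ is necessary.

\begin{theorem}\label{thm:trap}
Fix $\gamma>1$, let $d$ be sufficiently large and let $\alpha=\gamma\sqrt{d\log d}$. There is an $M$ such that, for every sufficiently large $n$, the loss $\mc L_\alpha$ has a local minimizer with exactly $M$ distinct points. Its Hessian is positive definite modulo rotations.
\end{theorem}

Such a configuration attracts an open set under the gradient flow, although it can tell apart only $M$ of the $n$ classes. Clustered configurations for a related contrastive loss are discussed by Calder \& Lee \cite{calder}, whose second variation moves each cluster as a whole. Here the clusters must also resist splitting. They are held together by a small population of points that dominate many softmax denominators at once, which we call hubs, borrowing the word from \cite{hubs}. The hubs have mass $d^{-O(1)}$ each. Clusters that heavy cannot occur for $\gamma<1$ (see Section~\ref{sec:apriori}).

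If $\alpha_*(d)$ is the infimum of all $\alpha$ for which $(d,\alpha)$ is not benign, the two theorems give
\[
\frac{\alpha_*(d)}{\sqrt d}\to\infty\qquad\text{and}\qquad\alpha_*(d)\le(1+o(1))\sqrt{d\log d}.
\]
The first statement comes from compactness and carries no rate. We do not determine the exact order of $\alpha_*(d)$.

\subsection{The bias.} In \cite{lu} the bias of the classifier is omitted, and the loss is compared with a pair energy through Jensen's inequality. Both steps matter for local minimizers. For $b\in\RR^n$, let
\[
\mc L_\alpha(u,b)=\sum_{i=1}^n\log\Bigl(\sum_{j=1}^n e^{\alpha(\ip{u_i,u_j}-1)+b_j-b_i}\Bigr).
\]

\begin{theorem}\label{thm:bias}
For all $d\ge2$ and $\alpha>0$, we have $\mu_n\rightharpoonup\sigma$ along every sequence of local minimizers of $\mc L_\alpha(u,b)$ with $n\to\infty$. The same holds for $\sum_{i,j}e^{\alpha\ip{u_i,u_j}}$.
\end{theorem}

We begin with Theorem~\ref{thm:bias}, whose short proof introduces the kernels used throughout.

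\section{Proof of Theorem~\ref{thm:bias}}

\subsection{The kernels.} Put $z=\alpha\ip{x,x'}$, $K=e^z$ and $A=\alpha^2/(d-1)$. A prime refers to the second point of a pair. The classical expansion of $K$ in spherical harmonics reads
\begin{equation}\label{eq:exp}
K=\sum_{r\ge0}a_r\frac{\alpha^r}{r!}\ip{(x^{\otimes r})^\circ,(x'^{\otimes r})^\circ},
\qquad
a_r=\sum_{m\ge0}\frac{(\alpha^2/2)^m}{m!\prod_{l=0}^{m-1}(d+2r+2l)},
\end{equation}
where $^\circ$ is the traceless part. We have $1\le a_r\le e^{\alpha^2/2d}$. If $r$ is fixed and $\alpha^2=O(d\log d)$, then $a_r=(1+o(1))e^{\alpha^2/2d}$ as $d\to\infty$.

The $r$-th term of \eqref{eq:exp} is an eigenfunction of the spherical Laplacian $-\Delta_x$ with eigenvalue $r(r+d-2)$. Therefore
\[
L:=-\frac{\Delta_xK}{d-1}=e^z\Bigl(z-A+\frac{z^2}{d-1}\Bigr)
\]
satisfies
\begin{equation}\label{eq:L}
L\succeq K-a_0\succeq z\succeq0,\qquad L\ge e^z(z-A)\ge-e^{A-1}.
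\end{equation}
Moreover, $\iint L\ud\rho\ud\rho=0$ only if $\rho$ is a multiple of $\sigma$.

\subsection{The proof.} At a local minimizer, the derivatives in $b$ vanish. This says that $P_{ij}=K_{ij}e^{b_j}/\sum_lK_{il}e^{b_l}$ is doubly stochastic. A positive matrix has a unique doubly stochastic diagonal rescaling \cite{sinkhorn}. Hence $P$ is symmetric, and $P_{ij}=\phi_i\phi_jK_{ij}/n$ with $\phi_i>0$.

Let $\rho_n=\frac1n\sum\phi_i\delta_{u_i}$. Then $\iint K\ud\rho_n\ud\rho_n=1$, so the mass of $\rho_n$ lies in $[e^{-\alpha/2},e^{\alpha/2}]$. Since $1/\phi_i=\int K(u_i,\cdot)\ud\rho_n$, we get $\phi_i\le e^{3\alpha/2}$. Using $\Delta\log f\le\Delta f/f$,
\[
0\le\Delta_{u_i}\mc L_\alpha(u,b)\le-\frac{2(d-1)}n\sum_{j\ne i}\phi_i\phi_jL(u_i,u_j).
\]
Summing over $i$ gives $\iint L\ud\rho_n\ud\rho_n=O(1/n)$. Thus $\rho_n\rightharpoonup a_0^{-1/2}\sigma$, the weights $\phi_i$ tend uniformly to $a_0^{-1/2}$, and $\mu_n\rightharpoonup\sigma$. For the pair energy, the same Laplacian computation gives $\iint L\ud\mu_n\ud\mu_n=O(1/n)$ directly. \qed

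\section{Proof of Proposition~\ref{prop:cum}}

\begin{proof}
Fix $j$. Choose $w_0,\dots,w_j\in\RR$ such that $\sum_rw_rP(r)=P'(0)$ for all polynomials $P$ of degree at most $j$. Divide $[0,1]$ into $N$ equal intervals. For such an interval $I$, let $a_1,a_2,\dots$ be independent and uniform in $I$, and set
\[
C_I=\sum_{r=0}^jw_r\,\EE\bigl(x_d(a_1)+\dots+x_d(a_r)\bigr)^{\otimes j}.
\]
If $b_1,b_2,\dots$ are further independent uniform points in an interval $J$, then
\begin{equation}\label{eq:gram}
\alpha_d^j\ip{C_I,C_J}=\sum_{r,s}w_rw_s\,\EE\Bigl(\sum_{i\le r,\,l\le s}z_d(a_i,b_l)\Bigr)^j ,
\end{equation}
and this $N\times N$ matrix is positive semidefinite.

Let $d\to\infty$. After expanding the power, every term is an integral of a product $\prod_{i,l}z_d(a_i,b_l)^{n_{il}}$. By the $L^r$ bounds we may truncate the factors, with an error that is uniformly small. We can then replace them by their cut norm limits one at a time, because no two factors involve the same pair of variables. In the limit, the $z_d(a_i,b_l)$ thus become conditionally independent variables with laws $\nu_{a_ib_l}$.

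Let $B_j$ be the polynomial that expresses the $j$-th moment through the first $j$ cumulants. Since cumulants add, \eqref{eq:gram} converges to
\[
\sum_{r,s}w_rw_s\,\EE\,B_j\Bigl(\sum_{i\le r,\,l\le s}\kappa_1(a_i,b_l),\dots,\sum_{i\le r,\,l\le s}\kappa_j(a_i,b_l)\Bigr).
\]
Regard this matrix as a step function on $[0,1]^2$ and let $N\to\infty$. Every $\kappa_m$ lies in every $L^r$, so its averages over the squares $I\times J$ converge to it in $L^r$. The step functions therefore converge in $L^1$ to
\[
\sum_{r,s}w_rw_sB_j(rs\kappa_1,\dots,rs\kappa_j)=\kappa_j .
\]
The equality holds because the weights extract the linear part of $B_j$, which is its last variable. Hence $\kappa_j\succeq0$.

For $j=2$, the tensor $C_I$ is the covariance matrix of $x_d$ on $I$. Its trace is $1-|m_I|^2$, where $m_I$ is the mean, and $\alpha_d|m_I|^2$ is bounded for fixed $N$. Thus $\alpha_d^2\ip{C_I,C_J}=\alpha_d^2\ip{C_I^\circ,C_J^\circ}+\lambda+o(1)$, which gives $\kappa_2-\lambda\succeq0$.
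\end{proof}

\section{Proof of Theorem~\ref{thm:benign}}

\subsection{Two tests of stability.} For a measure $\mu$ on the sphere, let
\[
U(x)=\int K(x,x')\ud\mu(x'),\qquad g=1/U.
\]
Up to an additive constant, $\mc L_\alpha(u)/n$ is $\int\log U\ud\mu$ with $\mu=\mu_n$.

Let the points move along great circles with initial velocities $\xi$. We allow $\xi$ to be random given $x$, so that atoms can split, and integrals include this randomness. Then
\begin{equation}\label{eq:z}
\dot z=\alpha\ip{\xi,x'}+\alpha\ip{x,\xi'},\qquad
\ddot z=2\alpha\ip{\xi,\xi'}-z(|\xi|^2+|\xi'|^2).
\end{equation}
With $\dot U=\int K\dot z\ud\mu'$ and $\ddot U=\int K(\dot z^2+\ddot z)\ud\mu'$, the second variation is
\begin{equation}\label{eq:Q}
Q(\xi)=\int\Bigl(\frac{\ddot U}U-\frac{\dot U^2}{U^2}\Bigr)\ud\mu .
\end{equation}

In the rest of this section, $\mu$ is a weak limit of the empirical measures of local minimizers, with $d$ and $\alpha\le C\sqrt d$ fixed. We must show that $\mu=\sigma$ if $d$ is large. From $a_0(\int g)^2\le\iint Kgg'\le\iint Kg^2=\int g$ we get
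\begin{equation}\label{eq:g}
\int g\ud\mu\le1/a_0\le1 ,
\end{equation}
which is an instance of the maximum diversity theorem \cite{leinster}.

The first test moves one point. With $U_n$ the potential of $\mu_n$,
\[
0\le\Delta_{u_i}\mc L_\alpha\le\int\Delta_xK(u_i,x')\Bigl(\frac1{U_n(u_i)}+\frac1{U_n(x')}\Bigr)\ud\mu_n(x')+O_{d,\alpha}(1/n).
\]
Letting $n\to\infty$, we obtain
\begin{equation}\label{eq:one}
\int L(x,x')\bigl(g(x)+g(x')\bigr)\ud\mu(x')\le0\qquad\text{for all }x\in\operatorname{supp}\mu .
\end{equation}

The second test moves all points, in a way familiar from synchronization problems \cite{markdahl}. For continuous $f$ with $|f|\le1$, take $\xi=f(x)(e-\ip{e,x}x)$ and sum over $e$ in an orthonormal basis. Then $\sum_e\dot z^2\le4\alpha^2$ and
\[
\sum_e\ddot z=2\alpha ff'\bigl(d-2+\ip{x,x'}^2\bigr)-(d-1)z(f^2+f'^2).
\]
The inequality $\sum_eQ(\xi)\ge0$ passes from $\mu_n$ to $\mu$. Using $\iint gK=1$, $-ze^z\le1/2$ and \eqref{eq:g}, we find
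\begin{equation}\label{eq:all}
\iint g(x)K(x,x')f(x)f(x')\ud\mu\ud\mu'\ge-\frac{2+2\alpha}d-\frac1{2\alpha}.
\end{equation}
By approximation, this holds for all measurable $f$ with $|f|\le1$.

\subsection{A priori bounds.}\label{sec:apriori}
Let $\bar z(x)=\int z\ud\mu'$. Two applications of Jensen's inequality, followed by \eqref{eq:L}, \eqref{eq:one} and \eqref{eq:g}, show that on the support of $\mu$
\begin{equation}\label{eq:chain}
\bar z\le\log U\le g\int ze^z\ud\mu'\le A+g\int L\ud\mu'\le A+\frac{e^{A-1}}{a_0}.
\end{equation}
Hence there is a constant $C_1$, depending only on $C$, such that on the support
\begin{equation}\label{eq:bounds}
U\le C_1,\qquad\int|z|e^z\ud\mu'\le C_1,\qquad\int|L|\ud\mu'\le C_1.
\end{equation}
All moments $\iint z^r$ are nonnegative, so also
\begin{equation}\label{eq:mom}
\iint\cosh z\le\sum_{r\ge0}\frac1{r!}\iint z^r=\int U\le C_1 .
\end{equation}

We note that \eqref{eq:chain} holds for every $\alpha$. For $\alpha=\gamma\sqrt{d\log d}$ with $\gamma<1$ it gives $\log U\le d^{\gamma^2/2+o(1)}=o(\alpha)$. Since $U(x)\ge e^\alpha\mu(\{x\})$, all atoms then have mass at most $e^{-(1-o(1))\alpha}$, as announced after Theorem~\ref{thm:trap}.

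\subsection{The limit of high dimensions.}

\begin{lemma}
As $d\to\infty$, the operator norm of $K-a_0$ on $L^2(\mu)$ tends to $0$, uniformly over $\alpha\le C\sqrt d$ and over the limit measures $\mu$.
\end{lemma}

\begin{proof}
Take any sequence of triples $(d,\alpha,\mu)$ with $d\to\infty$. It suffices to prove the claim along a subsequence. Write $\mu$ as the law of a map $x_d:[0,1]\to\SS^{d-1}$, and mark the associated objects with an index $d$. By \eqref{eq:mom} we may assume that the hypotheses of Proposition~\ref{prop:cum} hold. Then $a_0\to e^{\lambda/2}$. Define
\[
k=\int e^z\ud\nu_{ab},\qquad\ell=\int ze^z\ud\nu_{ab},\qquad U(a)=\int_0^1k(a,b)\ud b,\qquad g=1/U.
\]
By \eqref{eq:bounds}, the kernels $K_d$ are uniformly integrable and $\ell\in L^1$. So $K_d\to k$ in cut norm and $U_d\to U$ in $L^1$. Jensen's inequality gives $k\log k\le\ell$, and \eqref{eq:g} gives $\int g\le e^{-\lambda/2}$.

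Let $\chi$ be the continuous function that is $0$ on $[0,\varepsilon/2]$, $1$ on $[\varepsilon,\infty)$ and linear in between.

\emph{Step 1: the first test.} Integrating \eqref{eq:one} and using \eqref{eq:L} gives $\iint g_dz_de^{z_d}\le A$. The set $\{U_d<\varepsilon\}$ has measure at most $\varepsilon$ by \eqref{eq:g}. By \eqref{eq:chain} and \eqref{eq:mom},
\[
\iint(1-\chi(U_d))g_dz_de^{z_d}\ge\int(1-\chi(U_d))\bar z_d\ge-O(\sqrt\varepsilon).
\]
Hence $\iint\chi(U_d)g_dz_de^{z_d}\le A+O(\sqrt\varepsilon)$. Truncate $ze^z$ from above, let $d\to\infty$, remove the truncation and let $\varepsilon\to0$. Since $g\ell\ge-g\in L^1$, we arrive at
\begin{equation}\label{eq:upper}
\iint g(a)\ell(a,b)\le\lambda .
\end{equation}

\emph{Step 2: summing the cumulants.} By Proposition~\ref{prop:cum} and the Schur product theorem, every product of the kernels $\kappa_j$ has a nonnegative integral. Let $H=\sum\beta_j\kappa_j/j!$ be a finite sum with $0\le\beta_j\le1$. The moments of $\nu_{ab}$ have the formal generating function $\exp(\sum\kappa_jt^j/j!)$. Comparing monomials with \eqref{eq:mom} therefore gives
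\begin{equation}\label{eq:cosh}
\iint\cosh H\le C_1 .
\end{equation}
In particular $\|\kappa_j\|_2\le\sqrt{2C_1}\,j!$. So for almost all $(a,b)$ the series $\sum\kappa_jt^j/j!$ converges for $|t|<1$. It equals $\Lambda(t)=\log\int e^{tz}\ud\nu_{ab}$, which is analytic on $(-1,1)$ by \eqref{eq:mom}. For $0<t<1$, put
\[
J_t=t\Lambda'(t)-\Lambda(t)=\sum_{j\ge2}\frac{j-1}{j!}\,t^j\kappa_j .
\]
Proposition~\ref{prop:cum} gives $J_t-\lambda t^2/2\succeq0$. By \eqref{eq:cosh} and Fatou's lemma, $e^{2sJ_t}\in L^1$ for some $s=s(t)>0$. Since $\Lambda$ is convex, $J_t$ is nonnegative and increases to $\ell/k-\log k$ as $t\uparrow1$.

\emph{Step 3: the second test.} Let
\[
\Pi(a,b)=\tfrac12\chi(U(a))\chi(U(b))\bigl(g(a)+g(b)\bigr)k(a,b).
\]
We claim that
\begin{equation}\label{eq:schur}
\iint\Pi\,\bigl(J_t-\lambda t^2/2\bigr)\ge0 .
\end{equation}
This is clear if $\lambda=0$. If $\lambda>0$, the right side of \eqref{eq:all} tends to $0$, and testing with $f\chi(U_d)$ shows that $\Pi\succeq0$. Then \eqref{eq:schur} holds with $J_t$ replaced by its average $J_t^N$ over the $N\times N$ grid.

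To let $N\to\infty$, note that $\Pi\le2k/\varepsilon$ and $skJ_t^N\le k\log k+e^{sJ_t^N}$. The last term is bounded in $L^2$ by Jensen's inequality, so the functions $\Pi J_t^N$ are uniformly integrable. This proves \eqref{eq:schur}. Now let $t\uparrow1$ and $\varepsilon\to0$. By monotone convergence and $\iint gk=1$,
\begin{equation}\label{eq:lower}
\iint g\,(\ell-k\log k)\ge\lambda/2 .
\end{equation}

\emph{Step 4: conclusion.} Subtracting \eqref{eq:lower} from \eqref{eq:upper} gives
\[
\frac\lambda2\ge\iint gk\log k=\int\log U+\iint gk\log(gk).
\]
The first term on the right is at least $-\log\int g\ge\lambda/2$. The second is the relative entropy of the probability density $g(a)k(a,b)$, so it is nonnegative and must vanish. Hence $k(a,b)=U(a)$. By symmetry $k$ is constant, and the constant is $e^{\lambda/2}$.

It remains to pass to the operator norm. The bounded kernels $\min(K_d,e^T)$ converge in cut norm, hence in operator norm, to a kernel $k_T$. By \eqref{eq:bounds}, the nonnegative kernels $K_d-\min(K_d,e^T)$ have row integrals at most $C_1/T$, and so does their limit $k-k_T$. Schur's test gives $\limsup\|K_d-k\|_{\rm op}\le2C_1/T$ for every $T>0$.
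\end{proof}

\subsection{Exact uniformity.} Let $\varepsilon\le1$ now denote the operator norm in the lemma. Put $h=\int L\ud\mu'$ and $E=\int h\ud\mu\ge0$. A positive operator satisfies $\|W1\|^2\le\|W\|_{\rm op}\ip{1,W1}$. So \eqref{eq:L} and \eqref{eq:bounds} give, in $L^2(\mu)$,
\[
\|h\|^2\le C_1E,\qquad\|U-a_0\|^2\le\varepsilon E,\qquad\|\bar z\|^2\le\varepsilon E .
\]
Integrating \eqref{eq:one} yields
\[
0\ge a_0\int gh\ud\mu=E+\int(a_0g-1)h\ud\mu .
\]
Where $U\ge1/2$, we have $|a_0g-1|\le2|U-a_0|$. The set $\{U<1/2\}$ has measure at most $4\varepsilon E$, and on it $(a_0g-1)h\ge a_0(\bar z-A)-h$ by \eqref{eq:chain}. By Cauchy--Schwarz, each of the two sets contributes at least $-O(\sqrt\varepsilon)E$. Thus $0\ge(1-O(\sqrt\varepsilon))E$. For large $d$ this forces $E=0$, and hence $\mu=\sigma$. \qed

\section{Proof of Theorem~\ref{thm:trap}}

\subsection{Outline.} We construct a finitely supported critical measure for which $Q$ is positive modulo rotations. By \eqref{eq:one}, $U$ cannot be constant on its support, so we use two kinds of points. The \emph{bulk} is so close to uniform that it is only slightly unstable. The \emph{hubs} surround each bulk point in all directions and remove this instability. The bulk in turn surrounds each hub. A hub repels itself enormously, but the logarithm reduces this repulsion to $O(\alpha)$.

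Let $\lambda=\alpha^2/d=\gamma^2\log d$ and fix $\theta<1$ with $\gamma^2(2\theta-1)>1$. Asymptotic notation refers to $d\to\infty$, and $O^*$ hides powers of $\log d$.

\subsection{The construction.} By the prime number theorem, there are primes $p_1\ne p_2$ with $p_\tau^3=(\theta^2+o(1))\lambda$. Write $d=N_1p_1^{18}+N_2p_2^{18}$ with $N_\tau\ge1$, and split the coordinates into blocks of these two sizes. In a block of type $\tau$ we write $p=p_\tau$ and $q=p^3$, and we identify the block with $\FF_q^6$.

Call a one-dimensional subspace of $\FF_q^6$ a \emph{real direction} if it is spanned by a vector in $\FF_p^6$. There are $D=(p^2+p+1)(q+1)$ real directions, and a subspace of dimension $r$ contains at most $(p^r-1)/(p-1)$ of them. Write $i\sim j$ if $i\ne j$ lie in the same block and $j-i$ has a real direction. In particular,
\begin{equation}\label{eq:line}
\text{a line that misses $j$ contains at most $p+1$ points $i\sim j$.}
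\end{equation}

A \emph{flat} is a fibre $\{\Phi=c\}$ of an $\FF_q$-linear map $\Phi:\FF_q^6\to\FF_q^2$ that is injective, hence bijective, on $\FF_p^6$. It has $q^4$ points and meets a line of real direction at most once. For $j$ outside the flat, exactly $(q-1)/(p-1)=p^2+p+1$ of its points satisfy $i\sim j$.

A \emph{bulk point} is a vector $x=\zeta/\sqrt d$ such that, in every block, $\zeta$ has entries $\pm q$ on a flat and $0$ elsewhere. A \emph{hub} is a vector $y$ with entries $\pm q^{-1/2}$ on one line of real direction and $0$ elsewhere. Both are unit vectors. Let $\mu_1$ be the uniform law on bulk points, so that $\EE\zeta\zeta^\top=I$.

A uniformly random linear map $\Phi$ is injective on $\FF_p^6$ with probability at least $1-D/q^2=1-O(1/p)$. This remains true if we condition on $\Phi$ vanishing on a given direction that is not real. Hence
\begin{equation}\label{eq:m}
m_{ik}:=\EE\zeta_i^2\zeta_k^2=\EE[\zeta_k^2\mid\zeta_i\ne0]=
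\begin{cases}q^2&k=i,\\0&k\sim i,\\1+O(1/p)&\text{otherwise.}\end{cases}
\end{equation}

For a bulk point and a hub, $z$ is $0$ or $\pm z^*$, where $z^*=\sqrt{\lambda q}=(\theta+o(1))\lambda$. Call the pair a \emph{contact} if $z=z^*$. We sample a contact as follows. Choose $\iota=(i,\epsilon)$ uniformly from $\{1,\dots,d\}\times\{\pm1\}$. Then choose, independently and uniformly, a bulk point with $\zeta_i=\epsilon q$ and a hub with $y_i=\epsilon q^{-1/2}$. Let $\pi$ be the resulting law. Its first marginal is $\mu_1$, and we call the second $\mu_0$. On contacts, $\pi=2q\,\mu_1\otimes\mu_0$.

The matrices $\EE_\pi[yy^\top\mid x]$ and $\EE_\pi[\zeta\zeta^\top\mid y]$ are diagonal because of the random signs. The entries of the first are $q/d$ on the support of $x$, and $\frac{q^2}d\cdot\frac{p^2+p+1}{qD}=\frac q{(q+1)d}$ elsewhere. The entries of the second are $q^{-1}\sum_{i\in\operatorname{supp}y}m_{ij}$. By \eqref{eq:line} and \eqref{eq:m},
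\begin{equation}\label{eq:cage}
d\,\EE_\pi[yy^\top\mid x]\succeq(1-o(1))I,\qquad\EE_\pi[\zeta\zeta^\top\mid y]\succeq(1-o(1))I .
\end{equation}

\subsection{A critical measure.} Consider the group generated by sign changes, by translations and $GL_6(\FF_p)$ in each block, and by permutations of blocks of equal type. It is transitive on the bulk, since $\Phi$ is determined by its restriction to $\FF_p^6$. So $Z=\int e^z\ud\mu_1'$ is constant on the bulk. From now on $K$ denotes $e^z/Z$, which does not affect $Q$.

Fix a bulk point $x$. Under $K\ud\mu_1'$, the blocks $\zeta_b'$ are independent and exponentially tilted by $v_b=\alpha\zeta_b/d=O^*(d^{-1/2})$. Before tilting they are symmetric, isotropic and of size $O^*(1)$. Their log-Laplace transforms are thus $|v|^2/2+O^*(|v|^4)$, with gradient $v+O^*(|v|^3)$ and Hessian $I+O^*(|v|^2)$. It follows that $Z=(1+o(1))e^{\lambda/2}$ and that, under $K\ud\mu_1'$,
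\begin{equation}\label{eq:tilt}
\alpha\,\EE x_b'=\lambda x_b+O^*(d^{-3/2}),\qquad\|\alpha^2\operatorname{Cov}(x')-\lambda I\|_{\rm op}=O^*(1/d).
\end{equation}

Let $\delta_1=\delta=d^{-3/4}$ and $\delta_2\in[\delta/2,2\delta]$, and define
\[
\mu=\mu_1+w\mu_0,\qquad w=2q\,\delta_\tau Ze^{-z^*}\ \text{ on hubs of type }\tau .
\]
The total mass of $\mu$ only scales the variations and can be ignored. On contacts we have $Kw\ud\mu_1\ud\mu_0=\delta_\tau\ud\pi$. The choice of $\theta$ gives
\begin{equation}\label{eq:w}
\alpha w=\delta\,d^{\,1/2-\gamma^2(\theta-1/2)+o(1)}=o(\delta).
\end{equation}
There are $d^{O(1)}$ hubs, and distinct hubs have inner product at most $1-2/q$. Bounding $U(y)$ below by the contribution of $y$ itself, we get
\begin{equation}\label{eq:col}
\int\frac{K(y,u)}{U(y)}\,w\ud\mu_0(y)\le\sum_{\text{hubs }y}e^{\alpha(\ip{y,u}-1)}\le
\begin{cases}2&u\text{ a hub},\\e^{-\alpha/2}&u\text{ a bulk point.}\end{cases}
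\end{equation}

The gradient at an atom $u$ is proportional to the tangential part of
\[
\Gamma(u)=\alpha\int K(u,u')\Bigl(1+\frac{U(u)}{U(u')}\Bigr)u'\ud\mu(u'),
\]
and $\Gamma(u)$ is fixed by the stabilizer of $u$. For a hub, this forces $\Gamma(y)$ to be parallel to $y$. For a bulk point, it forces $\Gamma(x)=\Gamma_1x^{(1)}+\Gamma_2x^{(2)}$, where $x^{(\tau)}$ is the part of $x$ in the blocks of type $\tau$. Since $\alpha\,\EE_\pi[y_b\mid x]=z^*x_b$, we find from \eqref{eq:tilt} and \eqref{eq:col} that
\[
\Gamma_\tau=2\lambda+\delta_\tau z^*(1-e^{-2z^*})+O^*(1/d).
\]
By the intermediate value theorem, some $\delta_2=(1+o(1))\delta$ gives $\Gamma_1=\Gamma_2$. With this choice $\mu$ is critical.

\subsection{The contacts.} Write $\xi$ for the velocities on the bulk and $\eta$ for those on the hubs, with norms taken in $L^2(\mu_1)$ and $L^2(\mu_0)$. Put
\[
S_{ij}=\EE\xi_i\zeta_j,\qquad T_{ijk}=\EE[\xi_i\zeta_j\zeta_k+\zeta_i\xi_j\zeta_k+\zeta_i\zeta_j\xi_k],
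\]
and $R^2=d|\EE\xi|^2+\|S\|^2+\|T\|^2$, with Euclidean norms of tensors. Let $\EE_\iota$ be the conditional expectation given $\iota$ under $\pi$.

\begin{lemma}
We have
\begin{align}
d\,\EE_\pi|\EE_\iota\xi|^2&\le O(\|\xi\|^2)+O^*(R^2),\label{eq:a}\\
\EE_\pi\dot z^2&\ge(1-o(1))\lambda(\|\xi\|^2+\|\eta\|^2)-O^*(R^2).\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
For a function $f$ of $(x,\xi)$ we have $\EE_\iota f=\EE[f(\zeta_i^2+\epsilon q\zeta_i)]$. The left side of \eqref{eq:a} therefore equals
\begin{equation}\label{eq:sum}
\sum_{i,j}\bigl(\EE[\xi_j\zeta_i^2]^2+q^2S_{ji}^2\bigr).
\end{equation}
Here $\EE[\xi_i\zeta_i^2]=T_{iii}/3$, and $\EE[\xi_j\zeta_i^2]=T_{iij}-2\EE[\xi_i\zeta_i\zeta_j]$ for $j\ne i$. The products $\zeta_i\zeta_j$ with $i<j$ are orthogonal and have squared norm at most $2$. Bessel's inequality, applied to each $\xi_i$, gives \eqref{eq:a}.

For \eqref{eq:b}, write $\dot z=\sqrt\lambda(F+G)$ with $F=\sqrt d\ip{\xi,y}$ and $G=\ip{\zeta,\eta}$. By \eqref{eq:cage}, the norms in $L^2(\pi)$ satisfy $\|F\|\ge(1-o(1))\|\xi\|$ and $\|G\|\ge(1-o(1))\|\eta\|$. It thus suffices to prove
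\begin{equation}\label{eq:FG}
|\EE FG|\le\bigl(o(1)\|F\|+O^*(R)\bigr)\|G\| .
\end{equation}
Split $F$ into the orthogonal parts $F_1=\sqrt{d/q}\,\epsilon\xi_i$ and $F_2=\sqrt d\sum_{j\sim i}\xi_jy_j$.

\emph{The part $F_2$.} We have $\|G\|^2=\EE\sum_km_{ik}\eta_k^2$ and
\[
\EE F_2G=\EE\sum_k\eta_k\sqrt d\sum_{j\sim i}y_j\,\EE_\iota[\xi_j\zeta_k].
\]
Given $\iota$, the $y_j$ with $j\sim i$ are orthogonal with second moment $1/(qD)$. By Cauchy--Schwarz, $(\EE F_2G)^2\le\|G\|^2\,\Sigma$, where
\[
\Sigma=\sum_j\frac1{qD}\sum_{i\sim j}\ \sum_{k:\,m_{ik}>0}\frac{\EE[\xi_j\zeta_k\zeta_i^2]^2+q^2\,\EE[\xi_j\zeta_k\zeta_i]^2}{m_{ik}} .
\]
Apart from the factor $1/(qD)$, the terms with $k=i$ appear in \eqref{eq:sum}. For $k\ne i$ we have $m_{ik}\ge1/2$, and for fixed $j$ the second numerators sum to $O(q^2)\EE\xi_j^2$ by Bessel's inequality.

In the first numerators, write $\zeta_k\zeta_i^2=\zeta_k+h_{ik}$ with $h_{ik}=\zeta_k(\zeta_i^2-1)$. The terms $\zeta_k$ contribute $O(\|S\|^2)$ to $\Sigma$. We claim that, for fixed $j$, the Gram matrix of the functions $h_{ik}$ that occur has norm $O(pq^2)$.

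To see this, replace $(\Phi,c)$ in the block of $j$ by an unconditioned uniform pair. This costs at most a factor $2$ in the quadratic form. Now the events $\zeta_i\ne0$ have probability $q^{-2}$ and are independent at affinely independent points. So $\EE h_{ik}h_{lk'}$ vanishes unless $k=k'$ and either $l=i$ or $k,i,l$ are collinear. It is always at most $q^2$ in absolute value. The line through $k$ and $i$ does not have a real direction, so it misses $j$. By \eqref{eq:line}, each row has at most $p+1$ nonzero entries, which proves the claim.

Since $qD\ge p^2q^2$, we conclude that $\Sigma\le O(1/p)\|\xi\|^2+O^*(R^2)$.

\emph{The part $F_1$.} We have $\EE F_1G=\EE F_1\ip{\zeta,\EE_\iota\eta}$. Write $\EE_\iota\eta=\bar\eta_b+\eta^\iota$, where $\bar\eta_b$ is the mean of $\eta$ over the hubs in the block $b$ of $i$. Then
\begin{equation}\label{eq:contr}
\EE|\eta^\iota|^2\le O(1/p)\|\eta\|^2 .
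\end{equation}
Indeed, the adjoint of $\EE_\iota$ averages a function of $(i,\epsilon)$ over the $q$ signed points of a hub. On functions that are odd in $\epsilon$, it multiplies the squared norm by $1/q$. On a nontrivial additive character of the block, it multiplies the squared norm by the proportion of real directions lying in a certain hyperplane, which is at most $1/p$. These images are mutually orthogonal, and \eqref{eq:contr} follows.

There are three terms left to bound. First, \eqref{eq:m} and \eqref{eq:contr} give
\[
\Bigl|\EE F_1\sum_{k\ne i}\zeta_k\eta_k^\iota\Bigr|\le o(1)\|F\|\|\eta\| .
\]
Second, $\EE F_1\zeta_i\eta_i^\iota=\EE\bigl[\sqrt{dq}\,(\EE_\iota\xi_i)\,\eta_i^\iota\bigr]$ is $O^*(R)\|\eta\|$, because
\[
\EE\bigl[dq(\EE_\iota\xi_i)^2\bigr]=\sum_iq\bigl(T_{iii}^2/9+q^2S_{ii}^2\bigr).
\]
Third, using $\sum_{i\in b}\zeta_i^2=q^6$,
\[
\EE F_1\ip{\zeta,\bar\eta_b}=\sum_{b,k}\sqrt{\frac qd}\,\bar\eta_{b,k}\sum_{i\in b}\EE[\xi_i\zeta_i\zeta_k]
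=\frac12\sum_{b,k}\sqrt{\frac qd}\,\bar\eta_{b,k}\Bigl(\sum_{i\in b}T_{iik}-q^6\EE\xi_k\Bigr).
\]
This is also $O^*(R)\|\eta\|$, since $\sum_b(q^6/d)|\bar\eta_b|^2\le\|\eta\|^2$. This proves \eqref{eq:FG}.
\end{proof}

\subsection{The second variation.} The rotation $\xi=\Omega x$ has the antisymmetric matrix $S=\Omega/\sqrt d$. We factor out rotations by assuming that $S$ is symmetric, and we show that then
\begin{equation}\label{eq:pos}
Q\ge(1-\theta-o(1))\,\delta\lambda\,(\|\xi\|^2+\|\eta\|^2).
\end{equation}

Consider first the integral \eqref{eq:Q} over the hubs. By Cauchy--Schwarz the integrand is at least $U^{-1}\int K\ddot z\ud\mu'$. By \eqref{eq:z}, $\ddot z$ is at least $-2\alpha$ times the sum of the two squared velocities. So \eqref{eq:w} and \eqref{eq:col} show that this part of $Q$ is at least $-o(\delta)(\|\xi\|^2+\|\eta\|^2)$.

On the bulk, split $U=U_1+U_0$ into the contributions of the bulk and of the hubs. At time zero both are constant, with $U_1=1$ and $U_0=O(\delta)$. Write $K=\ip{\varphi(x),\varphi(x')}$ with $\varphi$ given by \eqref{eq:exp}, and let $V=\EE\,\partial_\xi\varphi(x)$. The terms of $\ddot U_1$ that contain both $\xi$ and $\xi'$ integrate to $2\|V\|^2$. The others are controlled by \eqref{eq:tilt}, which gives
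\[
\int K\bigl(\alpha^2\ip{\xi,x'}^2-z|\xi|^2\bigr)\ud\mu_1'=O^*(1/d)|\xi|^2,
\qquad
\dot U_1=\ip{\varphi(x),V}+O^*(1/d)|\xi| .
\]
The kernel $K$ has norm $1$ on $L^2(\mu_1)$, so $\int\ip{\varphi,V}^2\ud\mu_1\le\|V\|^2$. Also $\dot U_0^2\le U_0\int K\dot z^2w\ud\mu_0$. Using $(s+t)^2\le\frac32s^2+3t^2$, we see that $U$ times the bulk part of $Q$ is at least
\begin{equation}\label{eq:bulk}
\tfrac12\|V\|^2-O^*(1/d)\|\xi\|^2+\iint K\bigl((1-O(\delta))\dot z^2+\ddot z\bigr)w\ud\mu_1\ud\mu_0 .
\end{equation}

Pairs that are not contacts have $K\le1$. By \eqref{eq:w} they contribute at least $-o(\delta)(\|\xi\|^2+\|\eta\|^2)$. On contacts, \eqref{eq:a} gives
\[
\bigl|\EE_\pi[\delta_\tau\,2\alpha\ip{\xi,\eta}]\bigr|=\bigl|\EE_\pi[\delta_\tau\,2\alpha\ip{\EE_\iota\xi,\eta}]\bigr|\le\delta\bigl(O(\sqrt\lambda)\|\xi\|+O^*(R)\bigr)\|\eta\| .
\]
Together with \eqref{eq:b} and $z^*=(\theta+o(1))\lambda$, this bounds the integral in \eqref{eq:bulk} below by
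\[
(1-\theta-o(1))\,\delta\lambda(\|\xi\|^2+\|\eta\|^2)-O^*(\delta R^2).
\]

The last error is absorbed by $\|V\|^2$. The derivatives of the first three moment tensors of $\mu_1$ are $\EE\xi$, $2S/\sqrt d$ and $T/d$. The second is traceless, and the third has trace $\EE\xi$. By \eqref{eq:exp},
\[
\|V\|^2\ge(1-o(1))\Bigl[\alpha|\EE\xi|^2+2\lambda\|S\|^2+\frac{\alpha^3}6\Bigl(\frac{\|T\|^2}{d^2}-\frac{3|\EE\xi|^2}{d+2}\Bigr)\Bigr].
\]
The inner bracket is a squared norm, so we may lower $\alpha^3$ to $\alpha d$. This gives $\|V\|^2\ge d^{-1/2}R^2$. Since $\delta=d^{-3/4}$, inequality \eqref{eq:pos} follows.

\subsection{Passing to $n$ points.} Normalize $\mu$, and let $M$ be the number of its atoms. Consider $\int\log U\ud\mu$ as a smooth function of the $M$ positions and of the masses $m_a$. If $\bar\xi$ is the mean velocity at each atom, then \eqref{eq:Q} has the form
\begin{equation}\label{eq:split}
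Q(\xi)=Q(\bar\xi)+\sum_am_a\,\EE\bigl[H_a(\xi-\bar\xi)\mid a\bigr],
\end{equation}
where the quadratic forms $H_a$ depend continuously on positions and masses. Applying \eqref{eq:pos} to a velocity $\pm v$ with a random sign at one atom shows that every $H_a$ is positive definite.

Restrict the positions $u_a$ by requiring that $\sum_xu_xx^\top$ be symmetric, where the sum runs over the bulk. Near $\mu$, this defines a manifold complementary to the orbit of the rotation group. By \eqref{eq:pos}, $\mu$ is a nondegenerate minimum on it. By the implicit function theorem, such a minimum persists for all nearby masses, and by rotation invariance it is critical without the restriction.

For every large $n$ we can choose nearby masses $m_a=n_a/n$ and place $n_a$ points at the atom $a$. This configuration is a critical point of $\mc L_\alpha$ with $M$ distinct points. By \eqref{eq:split}, its Hessian is positive semidefinite and vanishes only on rotations. It is therefore a local minimizer. \qed

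\begin{thebibliography}{99}

\bibitem{abraham} R. Abraham, J.-F. Delmas and J. Weibel, \emph{Probability-graphons: limits of large dense weighted graphs}, arXiv:2312.15935.

\bibitem{alcala} J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule and Y. Xie, \emph{Neural collapse in the orthoplex regime}, arXiv:2603.20587.

\bibitem{benedetto} J. Benedetto and M. Fickus, \emph{Finite normalized tight frames}, Adv. Comput. Math. 18 (2003).

\bibitem{bilyk} D. Bilyk, A. Glazyrin, R. Matzke, J. Park and O. Vlasiuk, \emph{Energy on spheres and discreteness of minimizing measures}, arXiv:1908.10354.

\bibitem{calder} J. Calder and W. Lee, \emph{Dynamics over landscape: the emergence of linear separability via spectral alignment in contrastive learning}, arXiv:2503.10812.

\bibitem{dovbysh} L. N. Dovbysh and V. N. Sudakov, \emph{Gram--de Finetti matrices}, Zap. Nauchn. Sem. LOMI 119 (1982).

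\bibitem{jiang} J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You and Z. Zhu, \emph{Generalized neural collapse for a large number of classes}, arXiv:2310.05351.

\bibitem{kachaiev} O. Kachaiev, M. Burger, S. Kabri, Y. Korolev and T. Roith, \emph{Equilibrium measures for anisotropic exponential interaction energies with applications to transformers}, arXiv:2611.19518.

\bibitem{leinster} T. Leinster and E. Roff, \emph{The maximum entropy of a metric space}, arXiv:1908.11184.

\bibitem{lovasz} L. Lov\'asz and B. Szegedy, \emph{Limits of compact decorated graphs}, arXiv:1010.5155.

\bibitem{lu} J. Lu and S. Steinerberger, \emph{Neural collapse with cross-entropy loss}, arXiv:2012.08465.

\bibitem{markdahl} J. Markdahl, J. Thunberg and J. Gon\c{c}alves, \emph{Almost global consensus on the $n$-sphere}, IEEE Trans. Automat. Control 63 (2018).

\bibitem{papyan} V. Papyan, X. Y. Han and D. L. Donoho, \emph{Prevalence of neural collapse during the terminal phase of deep learning training}, Proc. Natl. Acad. Sci. USA 117 (2020).

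\bibitem{hubs} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c, \emph{Hubs in space: popular nearest neighbors in high-dimensional data}, J. Mach. Learn. Res. 11 (2010).

\bibitem{sinkhorn} R. Sinkhorn, \emph{A relationship between arbitrary positive matrices and doubly stochastic matrices}, Ann. Math. Statist. 35 (1964).

\bibitem{wang} T. Wang and P. Isola, \emph{Understanding contrastive representation learning through alignment and uniformity on the hypersphere}, ICML 2020.

\bibitem{yaras} C. Yaras, P. Wang, Z. Zhu, L. Balzano and Q. Qu, \emph{Neural collapse with normalized features: a geometric analysis over the Riemannian manifold}, NeurIPS 2022.

\end{thebibliography}

\end{document}
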